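\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\WD}{WD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}_\beta}
\newcommand{\dpl}{\delta_n^{\mathrm{pl}}}

\title{How small can the radius of a distributionally robust tail bound be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust tail bounds maximize an exceedance probability over a Wasserstein or $f$-divergence ball around a fitted model. We look for the smallest data-driven radius that is valid, in the sense that for each regularly varying distribution the bound dominates the true tail at all levels above the threshold with probability tending to one. The model is a generalized Pareto tail fitted to the $k$ largest of $n$ independent observations, where $k\to\infty$ and $k/n\to0$. We compare radii on distributions with an exact Pareto tail of index $\beta$, for fits that are $\sqrt k$-consistent there and empirical below the threshold. For the Wasserstein distance with power of distortion $s$, and tail indices above $s$, every valid radius is at least of order $n^{s/\beta-1}$ on some of these distributions, and this order is attained. The radius proposed by Birghila, Aigner and Engelke is valid however the parameters are estimated. It has the optimal order if and only if $s>\beta/2$, and in that range multiplying it by any constant below one destroys validity. For a smooth $f$-divergence with $f''(1)>0$, the corresponding lower bound is $f''(1)(\log\log k)/n$. Its constant is sharp when $f$ grows at most polynomially and the fit is consistent under regular variation.

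\medskip
\noindent\textbf{Key Words.} ambiguity radius, lower bound, regular variation, Wasserstein distance, $f$-divergence
\end{abstract}

\section{Introduction}

Probabilities of losses larger than any observed so far have to be computed from a model, and the data say little about whether that model is right. A distributionally robust analysis therefore reports the largest exceedance probability among all distributions within a radius $\delta$ of the fitted model. The result is useful only if $\delta$ is large enough to give an upper bound for the true probability and small enough to leave that bound informative.

For a fixed radius, the worst-case tail is well understood. \citet{BHM} derive its index for R\'enyi divergence balls. \citet{BAE} treat general $f$-divergences, as well as the Wasserstein distance with cost $|y^s-z^s|$, for which the worst-case tail is asymptotic to $\delta x^{-s}$ when $s$ is below the reference tail index. In their application they fit a generalized Pareto tail and take the Wasserstein distance between the fitted and the empirical distribution as the radius. We call this the plug-in radius. \citet{Deo} constructs divergence balls whose worst-case risk has the growth rate of the true risk, on a logarithmic scale in the heavy-tailed case. \citet{LamMottet} and \citet{BLZ} obtain bounds from shape constraints on the tail, and \citet{GPZ} control the probability of overestimating the tail index. To our knowledge, there is neither a coverage guarantee for the plug-in radius nor a lower bound for the radius that such a guarantee requires.

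It is known from other problems that a ball need not contain the true distribution in order to bound a quantity of interest, and that this allows much smaller radii \citep{Lam,BKM}. Those calibrations rest on central limit theorems. A tail bound also involves levels at and beyond the sample maximum, where such theorems do not apply.

In this paper the reference model is a generalized Pareto tail fitted to the $k$ largest of $n$ observations, with $k\to\infty$ and $k/n\to0$. A rule for choosing the radius is called valid if, under each regularly varying distribution, the robust bound holds simultaneously at all levels above the threshold with probability tending to one. No second-order condition is imposed. We measure the size of a radius on distributions with an exact Pareto tail of index $\beta$. For statements about size we assume that the fit is regular, that is, empirical below the threshold and $\sqrt k$-consistent on these distributions. The results for the two ambiguity sets of \citet{BAE} are as follows.

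\begin{enumerate}[(a)]
\item For the Wasserstein distance, validity refers to tail indices above $s$. Every valid rule is, with high probability, at least of order $n^{s/\beta-1}$ under some distribution with an exact Pareto tail (Theorem~\ref{tLower}). An explicit valid rule has this order under all of them (Proposition~\ref{pSize}). The plug-in radius is valid even if the fitted parameters are inconsistent (Theorem~\ref{tValid}). It has the optimal order exactly when $s>\beta/2$. It is too large by the factor $\log k$ when $s=\beta/2$, and by $k^{1/2-s/\beta}$ when $s<\beta/2$. If it is multiplied by any constant below one, there is a distribution for which the coverage tends to zero along a subsequence. We prove this for all regular fits when $s>\beta/2$, and for the Hill fit when $0<s<\beta$.
\item For an $f$-divergence that is twice continuously differentiable near one with $f''(1)>0$, the lower bound is $f''(1)(\log\log k)/n$, up to an arbitrarily small relative error. The constant cannot be increased if $f$ grows at most polynomially and the fit is also consistent under regular variation (Theorem~\ref{tF}). This covers the Kullback--Leibler, $\chi^2$ and Hellinger divergences around the Hill fit.
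\end{enumerate}

Several ingredients have precedents. The change of regime at $s=\beta/2$ corresponds to the one found by \citet{BGM} for the distance between the empirical and the true distribution. Our counterexamples modify a distribution far in the tail, as in \citet{BahadurSavage}, and like \citet{Pfanzagl} we apply such an argument to coverage that is only pointwise asymptotic. An iterated logarithm governs the null distribution of the divergence statistics of \citet{JagerWellner}, and is the price of adaptive tail index estimation \citep{CarpentierKim,BoucheronThomas}. Our mixture over scales, and its treatment by a fractional moment, follow \citet{DS}.

Section~\ref{sBack} collects the facts on regular variation and empirical tails that we use. Section~\ref{sMain} formulates the problem and treats the two discrepancies in turn, and Section~\ref{sComp} compares them. The more technical arguments are given in the appendices.

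\section{Background on regular variation and empirical tails}\label{sBack}

Let $X_1,\dots,X_n$ be independent with distribution $P$ on $[0,\infty)$. We also write $P$ for their joint distribution. The survival function $H(x)=P(X_1>x)$ is regularly varying with tail index $\beta>0$, written $H\in\mathcal R_{-\beta}$, if $H(tx)/H(x)\to t^{-\beta}$ as $x\to\infty$ for all $t>0$. We use Potter's bounds and Karamata's theorem freely \citep[Appendix~B]{HF}. We denote by $\Pb$ the class of distributions with $H(x)=x^{-\beta}$ for all sufficiently large $x$.

Let $H_n$ be the empirical survival function, and let
\[
N(x)=nH_n(x),\qquad m(x)=nH(x)
\]
be the observed and the expected number of exceedances of $x$. Unless stated otherwise, $k=k_n$ is a deterministic sequence with $k\to\infty$ and $k/n\to0$. The threshold $u_n$ is the $(k+1)$th largest observation. Put
\[
a_n=\inf\{x:m(x)\le1\},\qquad b_n=\inf\{x:m(x)\le k\}.
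\]
If $H\in\mathcal R_{-\beta}$, then $m(ta_n)\to t^{-\beta}$, $m(tb_n)/k\to t^{-\beta}$ and $a_n/b_n\to\infty$. Moreover, $u_n/b_n$ and $N(u_n)/k$ tend to one in probability. Along any sequence with $y\to\infty$ and $m(y)\to\infty$, the tail empirical process converges weakly,
\begin{equation}\label{eqTEP}
\bigg(\frac{N(yt)-m(yt)}{\sqrt{m(y)}}\bigg)_{t\in[1,2]}\Longrightarrow\big(\mathbb B(t^{-\beta})\big)_{t\in[1,2]},
\end{equation}
where $\mathbb B$ is a Brownian motion \citep[Section~9.1]{Resnick}.

We also need three elementary inequalities. Since $N(x)$ is binomial,
\begin{equation}\label{eqMean}
\E|H_n(x)-H(x)|\le\min\big\{\sqrt{H(x)/n},\,2H(x)\big\}.
\end{equation}
The process $N(x)/m(x)$ is a martingale in $x$ with mean one and variance at most $1/m(x)$. Doob's inequality gives the first of the following bounds for $M\ge1$, and summing it over dyadic ranges gives the second:
\begin{equation}\label{eqDoob}
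\E\sup_{M\le m(x)\le2M}\frac{(N(x)-m(x))^2}{m(x)}\le8,\qquad
\E\sup_{m(x)\ge M}\frac{(N(x)-m(x))^2}{m(x)\log^2(2m(x))}\le\frac{C}{\log(2M)}.
\end{equation}
Here and below, $C$ is a constant that does not depend on $n$ and may change from line to line.

\section{Smallest radii for robust tail bounds}\label{sMain}

\subsection{Problem formulation}

\begin{definition}
A \emph{fit} is a data-dependent survival function $G_n$ on $[0,\infty)$ such that
\begin{equation}\label{eqFit}
G_n(x)=\hat p\,\Big(1+\hat\xi\,\frac{x-u_n}{\hat\sigma}\Big)_+^{-1/\hat\xi},\qquad x\ge u_n,
\end{equation}
for some statistics $\hat p\in[0,1]$, $\hat\xi\in\mathbb R$ and $\hat\sigma>0$, with the exponential form at $\hat\xi=0$. We write $g=nG_n$. The fit is \emph{regular} if $G_n=H_n$ on $[0,u_n]$ and if, for all $\beta>0$ and $P\in\Pb$,
\[
\hat\xi-1/\beta=O_P(k^{-1/2}),\qquad \hat\sigma/u_n-1/\beta=O_P(k^{-1/2}).
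\]
It is \emph{consistent} if these two differences tend to zero in probability whenever $H\in\mathcal R_{-\beta}$.
\end{definition}

The \emph{Hill fit} equals $H_n$ on $[0,u_n]$ and has $\hat\xi=k^{-1}\int_{u_n}^\infty N(x)\,dx/x$ and $\hat\sigma=\hat\xi u_n$. It is regular, and it is consistent by \citet{Mason}. Maximum likelihood estimation of $(\xi,\sigma)$ also gives a regular fit \citep{Smith}, because under $P\in\Pb$ the excesses over a high threshold are exactly generalized Pareto.

We identify distributions with their survival functions and consider two discrepancies $\mathcal D$. The first is the Wasserstein distance with cost $|y^s-z^s|$, $s>0$, which equals
\[
\WD(K,G)=\int_0^\infty|K-G|\,d\mu,\qquad d\mu(y)=sy^{s-1}dy.
\]
The second is the $f$-divergence $D_f(K\Vert G)=\E_G[f(dK/dG)]$, set to $\infty$ unless $K\ll G$. Here $f:(0,\infty)\to[0,\infty)$ is convex with $f(1)=0$, and $f(0)=f(0+)$. Nonnegativity of $f$ is a normalization, obtained by subtracting a tangent at one. The robust bound with radius $\delta\in[0,\infty]$ is
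\[
U_n(x;\delta)=\sup\{K(x):\mathcal D(K,G_n)\le\delta\}.
\]

\begin{definition}
Given a fit, a \emph{radius rule} is a sequence of statistics $\delta_n\in[0,\infty]$. It is \emph{valid} if
\begin{equation}\label{eqValid}
P\big(U_n(x;\delta_n)\ge H(x)\text{ for all }x\ge u_n\big)\to1
\end{equation}
for every regularly varying $H$. In the Wasserstein case we require this only for tail indices above $s$.
\end{definition}

The convergence is not required to be uniform in $H$, which makes lower bounds stronger. Uniform guarantees over all regularly varying distributions also tend to force trivial procedures; see \citet[Section~1.1]{GPZ}.

We define the cost of raising the tail probability at $x$ to $q$ as follows. In the Wasserstein case it is
\[
\Phi_n(x,q)=\int_0^x(q-G_n(y))_+\,d\mu(y).
\]
In the $f$-divergence case, with $p=G_n(x)$, it is zero if $q\le p$, infinite if $q>p=0$, and otherwise
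\begin{equation}\label{eqCostF}
\Phi_n(x,q)=pf\Big(\frac qp\Big)+(1-p)f\Big(\frac{1-q}{1-p}\Big).
\end{equation}
The next lemma restates the pre-asymptotic formulas of \citet[Section~4.1]{BAE} in the form that we need.

\begin{lemma}\label{lCost}
Almost surely, the event in \eqref{eqValid} occurs if and only if
\[
\delta_n\ge\delta_n^*:=\sup_{x\ge u_n}\Phi_n(x,H(x)).
\]
\end{lemma}

\begin{proof}
We may assume $\delta_n<\infty$. Almost surely, $0<H(x)<1$ for all $x\ge u_n$. If $K(x)\ge q$, then $\mathcal D(K,G_n)\ge\Phi_n(x,q)$, by monotonicity of $K$ in the first case and by Jensen's inequality in the second. Letting $q\uparrow H(x)$ proves necessity.

For sufficiency in the Wasserstein case, let $x'>x\ge u_n$. The survival function $\max\{G_n,H(x')\mathbf 1_{[0,x')}\}$ has distance $\Phi_n(x',H(x'))\le\delta_n$ from $G_n$. Hence $U_n(x;\delta_n)\ge H(x')$, and we let $x'\downarrow x$. In the second case, \eqref{eqCostF} is attained by a density that is constant on $[0,x]$ and on $(x,\infty)$.
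\end{proof}

All our lower bounds use the following construction. It turns failures under small perturbations, which may depend on $n$, into failure under one fixed distribution.

\begin{lemma}\label{lGlue}
Fix $\beta>0$, $\theta\in(0,1]$, a fit and a rule $\delta_n$. Suppose that for every $P\in\Pb$ and $j\in\mathbb N$ there are $n\ge j$, $x>0$ and $P'\in\Pb$, with survival function $H'$, such that
\[
H'=H\text{ on }[0,j],\qquad \sup|H'/H-1|\le1/j,\qquad
P'\big(u_n\le x,\ \delta_n<\Phi_n(x,H'(x))\big)\ge\theta-1/j.
\]
Then there is a distribution $Q$ with $Q(X_1>x)\sim x^{-\beta}$ and $\limsup_nQ(\delta_n<\delta_n^*)\ge\theta$.
\end{lemma}

\begin{proof}
Start from any $P_0\in\Pb$ and an integer $j_1$ beyond which its tail is $x^{-\beta}$. Given $P_{i-1}$ and $j_i$, the hypothesis provides $n_i$, $x_i$ and $P_i$, with survival function $H^{(i)}$. Choose $j_{i+1}>\max\{j_i,x_i\}$ so large that $H^{(i)}(x)=x^{-\beta}$ for $x\ge j_{i+1}$ and $n_ij_{i+1}^{-\beta}\le1/i$.

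All later survival functions agree with $H^{(i)}$ on $[0,j_{i+1}]$, so they have a limit $H^Q$. On $[j_i,j_{i+1}]$ we have $|x^\beta H^Q(x)-1|\le1/j_i$. Thus $H^Q$ is the survival function of a distribution $Q$ with the stated tail, and $H^Q(x_i)=H^{(i)}(x_i)$. For samples of size $n_i$, the probabilities of any event under $Q$ and $P_i$ differ by at most $n_ij_{i+1}^{-\beta}$. Hence $Q(\delta_{n_i}<\delta^*_{n_i})\ge\theta-1/j_i-1/i$.
\end{proof}

\begin{lemma}\label{lFit}
Let the fit be regular, $P\in\Pb$ and $\zeta>0$. Uniformly in $x\ge u_n$,
\begin{equation}\label{eqFitErr}
|g(x)-m(x)|=O_P(k^{-1/2})\,(x/b_n)^\zeta\,m(x).
\end{equation}
In particular, $|g-m|=O_P(1)\sqrt m$ uniformly on $[u_n,\infty)$, and $g(ta_n)\to t^{-\beta}$ in probability, locally uniformly in $t>0$. For $s<\beta$,
\begin{equation}\label{eqFitW}
\int_{u_n}^\infty|G_n-H|\,d\mu=O_P\big(n^{s/\beta-1}k^{1/2-s/\beta}\big).
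\end{equation}
\end{lemma}

\begin{proof}
For large $n$ we have $a_n=n^{1/\beta}$ and $b_n=(n/k)^{1/\beta}$, and $u_n/b_n=1+O_P(k^{-1/2})$. Write $z=x/u_n$ and $\varrho=\hat\xi u_n/\hat\sigma=1+O_P(k^{-1/2})$. With probability tending to one,
\[
g(x)=k\,(1+\varrho(z-1))^{-1/\hat\xi},\qquad m(x)=k\,(u_n/b_n)^{-\beta}z^{-\beta},\qquad z\ge1.
\]
Since $(1+\varrho(z-1))/z$ lies between $1$ and $\varrho$, we get $|\log(g/m)|=O_P(k^{-1/2})(1+\log z)$. The inequality $|e^v-1|\le|v|e^{|v|}$ yields \eqref{eqFitErr}. The three consequences follow by taking $\zeta=\beta/2$, $\zeta<\beta/2$ and $\zeta<\beta-s$, respectively.
\end{proof}

\subsection{The smallest radius for Wasserstein distances}\label{sW}

Throughout this section, $0<s<\beta$. The relevant scale and the plug-in radius are
\[
r_n=a_n^s/n,\qquad \dpl=\WD(H_n,G_n).
\]
Thus $r_n$ is the cost of moving one observation from zero to the edge of the sample. Under $P\in\Pb$ it equals $n^{s/\beta-1}$ for large $n$. We also use the statistic
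\[
R_n=\frac1n\int_{u_n}^\infty\ell(N,g)\,d\mu\le\dpl,\qquad
\ell(a,b)=\min\Big\{|a-b|,\frac{(a-b)^2}{1+a}\Big\}.
\]

The validity of $\dpl$ rests on two lemmas, which are proved in Appendix~\ref{appA}. The first handles the extreme levels. Its idea is that a generalized Pareto tail either is accurate near $a_n$ or makes $R_n/r_n$ very large.

\begin{lemma}\label{lEdge}
Let $H\in\mathcal R_{-\beta}$, and let $k\to\infty$ with $k<n$. For every fit, $\varepsilon>0$ and $L\ge1$,
\[
P\Big(\sup_{x\ge\varepsilon a_n}\Phi_n(x,H(x))\le R_n/L\Big)\to1.
\]
\end{lemma}

The second lemma says that no generalized Pareto tail can follow the sampling noise. Let
\[
D_n(y)=\inf_G\int_1^2\min\bigg\{1,\frac{|N(yt)-nG(yt)|}{\sqrt{m(y)}}\bigg\}\,d\mu(t),
\]
where $G$ ranges over all functions of the form \eqref{eqFit} with threshold at most $y$.

\begin{lemma}\label{lNoise}
Let $H\in\mathcal R_{-\beta}$. For each $\eta>0$ there are $c,M>0$ such that $P(D_n(y)\le c)\le\eta$ whenever $y\ge M$ and $m(y)\ge M$.
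\end{lemma}

\begin{theorem}\label{tValid}
For every fit, the plug-in radius is valid. If $H\in\mathcal R_{-\beta}$ with $\beta/2<s<\beta$, then \eqref{eqValid} holds for $\dpl$ with any sequence $k\to\infty$, $k<n$, including a fixed fraction of the sample.
\end{theorem}

\begin{proof}
Define
\begin{align*}
S_n(x)&=\int_0^x\min\big\{|H_n(y)-G_n(y)|,\,(H_n(y)-H(x))_+\big\}\,d\mu(y)+\int_x^\infty|H_n-G_n|\,d\mu,\\
Y_n(x)&=\int_0^x(H(x)-H_n(y))_+\,d\mu(y).
\end{align*}
For real $a,b,q$ we have $|a-b|-(q-b)_+\ge\min\{|a-b|,(a-q)_+\}-(q-a)_+$, because the left side equals $|a-b|$ if $b\ge q$ and is at least $a-q$ otherwise. Consequently,
\[
\dpl-\Phi_n(x,H(x))\ge S_n(x)-Y_n(x).
\]
For any fixed $\varepsilon>0$, Lemma~\ref{lEdge} covers the levels $x\ge\varepsilon a_n/2$. Given $\eta>0$, it therefore suffices to find $\varepsilon$ such that $S_n\ge Y_n$ on $[u_n,\varepsilon a_n/2]$ with probability at least $1-3\eta-o(1)$. The constants below are chosen in the order $c$, $\lambda$, $\varepsilon$, and then $n$ is taken large.

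Let $y_j=2^jb_n$, let $J$ be the largest integer with $y_{J+1}\le\varepsilon a_n$, and put
\[
w_j=y_j^s\sqrt{H(y_j)/n},\qquad W_n=\sum_{j=1}^Jw_j.
\]
We may assume $y_{-1}\le u_n\le y_1$. We have $J\to\infty$, and $w_{j+1}/w_j\to2^{s-\beta/2}$ uniformly in $j\ge-2$. Hence any two consecutive terms of $W_n$ add up to at most $(1-2c_0)W_n$, for some $c_0=c_0(s,\beta)>0$.

Take $c$ and $M$ from Lemma~\ref{lNoise} with $\eta c_0$ in place of $\eta$, and call $j\in\{1,\dots,J\}$ good if $D_n(y_j)>c$. For small $\varepsilon$, all these $j$ satisfy $m(y_j)\ge M$. By Markov's inequality, with probability at least $1-\eta$ the indices that are not good have total weight at most $c_0W_n$.

Let $\lambda\in(1,2]$ and $\kappa=(1-\lambda^{-\beta/2})/2$. By \eqref{eqDoob}, for small $\varepsilon$ we have $H_n\ge(1-\kappa)H$ on $[0,\varepsilon a_n]$ with probability at least $1-\eta$. We work on these two events and fix $x\in[y_{-1},y_{J+1}]$. Regular variation gives $H(x)\le(1-2\kappa)H(x/\lambda)$, so that
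\begin{equation}\label{eqGap}
H_n(y)-H(x)\ge\kappa H(y),\qquad y\le x/\lambda.
\end{equation}
For small $\varepsilon$ we also have $\kappa H(y)\ge\sqrt{H(y_j)/n}$ on each block $[y_j,y_{j+1}]$ with $1\le j\le J$. Thus every good block contained in $[0,x/\lambda]$ or in $[x,\infty)$ contributes at least $w_jD_n(y_j)>cw_j$ to $S_n(x)$. At most two consecutive blocks are contained in neither set. Therefore
\begin{equation}\label{eqS}
\dpl\ge S_n(x)\ge cc_0W_n.
\end{equation}

By \eqref{eqGap}, $Y_n(x)\le\int_{x/\lambda}^x|H_n-H|\,d\mu$. The Cauchy--Schwarz inequality bounds this, for all $x\in[y_{-1},y_{J+1}]$ at once, by
\[
\sum_{j=-1}^J\bigg\{(1-\lambda^{-s})\,y_{j+1}^s\int_{y_{j-1}}^{y_{j+1}}(H_n-H)^2\,d\mu\bigg\}^{1/2}.
\]
The expectation of this sum is at most $C(1-\lambda^{-s})^{1/2}W_n$, where $C$ depends only on $s$ and $\beta$. Choose $\lambda$ such that $C(1-\lambda^{-s})^{1/2}\le\eta cc_0$. The sum then exceeds $cc_0W_n$ with probability at most $\eta$. Since $y_{J+1}>\varepsilon a_n/2$, the first assertion follows.

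Now let $s>\beta/2$, and assume only $k\to\infty$. Take $c,M$ from Lemma~\ref{lNoise} for the given $\eta$, and take $\varepsilon_0$ with $\varepsilon_0^{-\beta}>M$. Since $u_n/a_n\to0$ in probability, the block $[\varepsilon_0a_n,2\varepsilon_0a_n]$ shows that
\[
\inf_{x\le\varepsilon_0a_n}S_n(x)\ge\tfrac12c\,\varepsilon_0^{s-\beta/2}r_n
\]
with probability at least $1-\eta-o(1)$. By \eqref{eqMean} and Karamata's theorem,
\[
\E\sup_{x\le\varepsilon a_n}Y_n(x)\le\int_0^{\varepsilon a_n}\sqrt{H/n}\,d\mu\sim\frac{s}{s-\beta/2}\,\varepsilon^{s-\beta/2}r_n.
\]
Markov's inequality with a sufficiently small $\varepsilon<\varepsilon_0$ completes the proof.
\end{proof}

For $s\le\beta/2$, most of the plug-in radius comes from sampling noise well below $a_n$. The following rule discounts that noise. Let $nB_n=N+\sqrt N\log(2N)$, with $B_n=0$ where $N=0$. For $L\ge1$, set
\[
\delta^\circ_{n,L}=\max\Big\{R_n/L,\ \sup\{\Phi_n(x,B_n(x)):x\ge u_n,\ N(x)\ge L\}\Big\}.
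\]

\begin{proposition}\label{pSize}
For every fit and every $L\ge1$, the rule $\delta^\circ_{n,L}$ is valid. If the fit is regular and $P\in\Pb$ with $\beta>s$, then the following hold.
\begin{enumerate}[(a)]
\item The ratio $\dpl/(r_n\omega_n)$ and its reciprocal are bounded in probability, where
\[
\omega_n=\begin{cases}1,&s>\beta/2,\\ \log k,&s=\beta/2,\\ k^{1/2-s/\beta},&s<\beta/2.\end{cases}
\]
\item We have $\delta^\circ_{n,L}=O_P(r_n)$. Moreover, $\lim_{L\to\infty}\limsup_nP(\delta^\circ_{n,L}>cr_n)=0$ for every $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H\in\mathcal R_{-\beta}$ and $\eta>0$. By \eqref{eqDoob}, for small $\varepsilon$ and large $n$ we have $|N-m|\le\frac12\sqrt m\log(2m)$ on $[0,\varepsilon a_n]$ with probability at least $1-\eta$. Since $m$ is large on this interval, the inequality implies $N\ge L$ and $B_n\ge H$ there. Hence $\Phi_n(x,H(x))\le\delta^\circ_{n,L}$ on $[u_n,\varepsilon a_n]$. Lemma~\ref{lEdge} covers the remaining levels, which proves validity.

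For (a), inequality \eqref{eqMean} gives $\E\int_{b_n/2}^\infty|H_n-H|\,d\mu=O(r_n\omega_n)$. Together with \eqref{eqFitW}, this yields $\dpl=O_P(r_n\omega_n)$. The matching lower bound is \eqref{eqS}, because for fixed $\varepsilon$ the sum $W_n=n^{-1/2}\sum_{j=1}^Jy_j^{s-\beta/2}$ has the exact order $r_n\omega_n$. Part (b) is proved in Appendix~\ref{appB}.
\end{proof}

Proposition~\ref{pSize} implies that $\delta_n^*=o_P(r_n)$ under every $P\in\Pb$. A radius of order $r_n$ is therefore not needed to cover these distributions themselves. The next theorem shows that a rule must nevertheless pay this amount at some of them in order to remain valid under misspecification.

\begin{theorem}\label{tLower}
Let the fit be regular and let $0<s<\beta$.
\begin{enumerate}[(a)]
\item For every valid rule $\delta_n$ and every $\eta\in(0,1)$, there are $P\in\Pb$ and $c>0$ such that
\[
\liminf_{n\to\infty}P\big(\delta_n\ge c\,n^{s/\beta-1}\big)\ge1-\eta.
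\]
\item Suppose that $s>\beta/2$ or that the fit is the Hill fit. For every $\gamma\in(0,1)$ there is a distribution $Q$ with $Q(X_1>x)\sim x^{-\beta}$ such that
\[
\liminf_{n\to\infty}Q\big(\gamma\dpl\ge\delta_n^*\big)=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lGlue}. Fix $P\in\Pb$ and $j\in\mathbb N$, and let $1<\lambda'<\lambda$ with $\lambda^\beta\le1+1/j$. For large $v$, let $P^v\in\Pb$ be obtained by redistributing the mass of $(v,\lambda v]$ over $(\lambda'v,\lambda v]$, proportionally to $P$. Its survival function $H^v$ agrees with $H$ outside $(v,\lambda v)$, equals $v^{-\beta}$ on $[v,\lambda'v]$, and satisfies $1\le H^v/H\le1+1/j$. Put $\tau(\lambda)=\int_1^\lambda(1-z^{-\beta})\,d\mu(z)$ and $x=\lambda'v$. Then
\begin{equation}\label{eqTooth}
\WD(H^v,H)\le v^{s-\beta}\tau(\lambda),\qquad
\Phi_n(x,H^v(x))\ge v^{s-\beta}\tau(\lambda')-\int_v^{\lambda v}|G_n-H|\,d\mu.
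\end{equation}

(a) Suppose that the assertion fails for some $\eta$. Then $\limsup_nP(\delta_n<cr_n)>\eta$ for all $P\in\Pb$ and $c>0$. Take $v=ta_n$ with $t^{-\beta}=\eta/2$, and $c=t^{s-\beta}\tau(\lambda')/2$. We have $v^{s-\beta}=t^{s-\beta}r_n$, and under $P$ the integral in \eqref{eqTooth} is $o_P(r_n)$ by Lemma~\ref{lFit}. Hence the event $\{u_n\le x,\ \delta_n<\Phi_n(x,H^v(x))\}$ has $P$-probability above $\eta$ for infinitely many $n$. Passing from $P$ to $P^v$ changes this probability by at most $nv^{-\beta}=\eta/2$. Lemma~\ref{lGlue} with $\theta=\eta/2$ now contradicts validity.

(b) Choose $\lambda'$ so close to $\lambda$ that $\Delta:=\tau(\lambda')-\gamma\tau(\lambda)>0$. On $\{u_n\le v\}$, the triangle inequality and \eqref{eqTooth} give
\begin{equation}\label{eqDiff}
\Phi_n(x,H^v(x))-\gamma\dpl\ge v^{s-\beta}\Delta-\int_{u_n}^\infty|H_n-H^v|\,d\mu-2\int_{u_n}^\infty|G_n-H|\,d\mu.
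\end{equation}
We show that, for a suitable $v=v_n$ and all large $n$, we have $u_n\le v$ and a positive right side with $P^v$-probability at least $1-1/j$. Lemma~\ref{lGlue} with $\theta=1$ then applies to the rule $\gamma\dpl$.

Suppose first that $s>\beta/2$, and take $v=ta_n$ with $t>0$ fixed. The density $dP^v/dP$ is bounded and equals one outside a set of $P$-measure $O(1/n)$. The likelihood ratio of the sample therefore has a bounded second moment. It follows that events with vanishing $P$-probability have vanishing $P^v$-probability. In particular, $P^v(u_n\le v)\to1$, and by \eqref{eqFitW} the last integral in \eqref{eqDiff} is $o(r_n)$ in $P^v$-probability. Since $H^v(y)\le Cy^{-\beta}$ for all $y>0$, inequality \eqref{eqMean} bounds the $P^v$-expectation of the first integral by $C_1r_n$, with $C_1$ independent of $t$. By Markov's inequality, it suffices to choose $t$ so small that $t^{s-\beta}\Delta>2jC_1+1$.

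For the Hill fit and any $s<\beta$, take $v=tb_n$ with $t>2$ fixed. For large $n$, the function $h(z)=nH^v(b_nz)/k$ on $[1/2,\infty)$ does not depend on $n$, and it equals $z^{-\beta}$ outside $(t,\lambda t)$. Under $P^v$ we have $u_n/b_n\to1$ in probability. By \eqref{eqMean} and dominated convergence, $\int_{1/2}^\infty|N(b_nz)/k-h(z)|\,d\mu(z)\to0$ in mean. Hence the first integral in \eqref{eqDiff} is $o(b_n^{s-\beta})$ in probability, and
\[
\hat\xi\to\xi_t:=\int_1^\infty h(z)\,\frac{dz}z=\frac1\beta+O(t^{-\beta})
\]
in probability. For large $t$ we have $1/\xi_t>s$. The last integral in \eqref{eqDiff}, divided by $b_n^{s-\beta}$, then converges in probability to
\[
\int_1^\infty\big(z^{-1/\xi_t}-z^{-\beta}\big)\,d\mu(z)=\frac{s}{1/\xi_t-s}-\frac{s}{\beta-s}=O(t^{-\beta}).
\]
The right side of \eqref{eqDiff}, divided by $b_n^{s-\beta}$, thus converges to $t^{s-\beta}\Delta-O(t^{-\beta})$, which is positive for large $t$.
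\end{proof}

\begin{remark}\label{rDense}
The distribution $P$ in part (a) can be chosen to agree with any given member of $\Pb$ on any given bounded interval. Indeed, Lemma~\ref{lGlue} and the proof above work within that subclass. By Proposition~\ref{pSize}(b), the constant $c$ has to depend on the rule. Part (b) concerns multiples of the plug-in radius, and it does not exclude rules of a different form that are smaller on most samples.
\end{remark}

\subsection{The smallest radius for $f$-divergence}\label{sF}

In the Wasserstein distance, an error of one standard deviation is most expensive near $a_n$, so a single scale determines the radius. In an $f$-divergence such an error costs about $f''(1)/(2n)$ at every scale between $u_n$ and $a_n$. The number of these scales is of order $\log k$, and this leads to the quantity
\[
\Lambda=\log\log k.
\]

\begin{assumption}\label{aF}
The function $f$ is twice continuously differentiable near one, and $f''(1)>0$.
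\end{assumption}

We have $f''(1)=1$ for the Kullback--Leibler divergence and $f''(1)=2$ for the $\chi^2$-divergence. For the Hellinger divergence of order $\alpha>1$, generated by $(y^\alpha-1)/(\alpha-1)$, we have $f''(1)=\alpha$. All three grow at most polynomially at infinity.

\begin{theorem}\label{tF}
Let $f$ satisfy Assumption~\ref{aF}, let the fit be regular, and let $\eta\in(0,1)$.
\begin{enumerate}[(a)]
\item For every valid rule $\delta_n$ and every $\beta>0$, there is $P\in\Pb$ such that
\[
\liminf_{n\to\infty}P\Big(\delta_n\ge(1-\eta)f''(1)\frac{\log\log k}{n}\Big)\ge1-\eta.
\]
\item Suppose in addition that $f$ grows at most polynomially at infinity and that the fit is consistent. Then there is a valid rule such that, for all $\beta>0$ and $P\in\Pb$,
\[
P\Big(\delta_n=(1+\eta)f''(1)\frac{\log\log k}{n}\Big)\to1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\gamma\in(0,1)$ and $\lambda>1$ with $\gamma(1-\lambda^{-\beta})^2>1-\eta$, and fix $P\in\Pb$. Define $v_0$ by $m(v_0)=k^{1/2}$, put $v_i=\lambda^{2i}v_0$, and let $J$ be the largest integer with $m(v_J)\ge k^{1/4}$. Then $\log J\sim\Lambda$. For $1\le i\le J$, the functions
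\[
\psi_i=\mathbf 1_{(v_i,\lambda v_i]}-\lambda^{-\beta}\,\mathbf 1_{(v_i/\lambda,v_i]}
\]
are supported on the disjoint intervals $I_i=(v_i/\lambda,\lambda v_i]$. For large $n$ they satisfy $\int\psi_i\,dP=0$ and $\int\psi_i^2\,dP=(1-\lambda^{-2\beta})H(v_i)$. Put
\[
z=\sqrt{2\gamma\log J},\qquad e_i=z/\sqrt{m(v_i)},\qquad dP_i=(1+e_i\psi_i)\,dP.
\]
Then $\max_ie_i\to0$ and $P_i\in\Pb$. The survival function $H^{(i)}$ of $P_i$ agrees with $H$ outside $I_i$, satisfies $|H^{(i)}/H-1|\le e_i$, and has
\begin{equation}\label{eqBump}
nH^{(i)}(v_i)=m(v_i)+(1-\lambda^{-\beta})\,z\sqrt{m(v_i)}.
\end{equation}

We first show that the average of these alternatives cannot be distinguished from $P$. Let $Z_i=\prod_{l\le n}(1+e_i\psi_i(X_l))$ be the likelihood ratios, and take $p\in(1,2)$ with $\gamma p<1$. A second-order expansion of $(1+y)^p$ gives, uniformly in $i$,
\[
\E Z_i^p\le\exp\big\{(1+o(1))\,p(p-1)z^2/2\big\}=J^{\gamma p(p-1)+o(1)}.
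\]
Condition on which of the intervals $I_i$, if any, contains each observation. Under $P$, the $Z_i$ are then independent with mean one. By \citet{BE}, independent centered random variables $V_i$ satisfy $\E|\sum V_i|^p\le2\sum\E|V_i|^p$. Applying this conditionally, we obtain
\begin{equation}\label{eqMix}
\E\Big|\frac1J\sum_{i=1}^JZ_i-1\Big|^p\le2J^{-p}\sum_{i=1}^J(1+\E Z_i^p)\le J^{-(p-1)(1-\gamma p)+o(1)}\to0.
\end{equation}

Now suppose that the assertion fails for every $P\in\Pb$. By Lemma~\ref{lFit}, the event
\[
A_n=\Big\{\delta_n<(1-\eta)f''(1)\Lambda/n,\ \ u_n\le v_1,\ \ |g(v_i)-m(v_i)|\le\sqrt{z\,m(v_i)}\ \text{ for }1\le i\le J\Big\}
\]
has $P$-probability above $\eta$ for infinitely many $n$. For these $n$, \eqref{eqMix} provides an index $i$ with $P_i(A_n)\ge\eta-o(1)$. On $A_n$, equations \eqref{eqCostF} and \eqref{eqBump} give
\[
\Phi_n(v_i,H^{(i)}(v_i))\ge\frac{g(v_i)}n\,f\bigg(\frac{nH^{(i)}(v_i)}{g(v_i)}\bigg)
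=(1+o(1))\,\gamma(1-\lambda^{-\beta})^2f''(1)\frac\Lambda n.
\]
For large $n$ this exceeds $\delta_n$. Lemma~\ref{lGlue}, with $P'=P_i$, $x=v_i$ and $\theta=\eta$, contradicts validity.

(b) Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)(1+2\varepsilon)^2<1+\eta$. Let $L$ be a large constant, depending only on $\varepsilon$ and $f$, and consider the goodness-of-fit event
\begin{equation}\label{eqTest}
T_n=\Big\{|N(x)-g(x)|\le(1+\varepsilon)\sqrt{2\Lambda g(x)}\ \text{ for all }x\ge u_n\text{ with }g(x)\ge L\Lambda\Big\}.
\end{equation}
Set $\delta_n=(1+\eta)f''(1)\Lambda/n$ on $T_n$, and $\delta_n=k/n$ otherwise. Appendix~\ref{appC} shows that $P(T_n)\to1$ for $P\in\Pb$ and that this rule is valid.
\end{proof}

As in Remark~\ref{rDense}, the distribution in part (a) can be chosen to agree with any given member of $\Pb$ on any given bounded interval.

\section{Comparison of the two ambiguity sets}\label{sComp}

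The radii translate into statements about the bounds themselves. Let the fit be regular and $P\in\Pb$. In the Wasserstein case, $\Phi_n(x,q)\le qx^s$. A radius of at least $cr_n$ therefore gives, for large $n$,
\[
\frac{U_n(x;\delta_n)}{H(x)}\ge c\Big(\frac x{a_n}\Big)^{\beta-s},\qquad x\ge a_n.
\]
Under the distributions of Theorem~\ref{tLower}(a), the term $\delta x^{-s}$ of \citet{BAE} thus dominates the true tail, with high probability, as soon as $x/a_n\to\infty$. Conversely, $\Phi_n(a_n,y/n)\ge(1-2^{-s})(y-g(a_n/2))\,r_n$. Hence a radius of order $r_n$ keeps the ratio $U_n(a_n;\delta_n)/H(a_n)$ bounded in probability.

In the $f$-divergence case, $n\Phi_n(a_n,y/n)\to f(y)$ in probability for each $y>1$. A radius of order $(\log\log k)/n$ therefore makes the same ratio tend to infinity, although slowly for the usual divergences. For the event that occurs once in $n$ observations, a valid Wasserstein bound can thus be of the correct order under every $P\in\Pb$ with $\beta>s$. By Theorem~\ref{tF}(a), no valid $f$-divergence bound satisfying Assumption~\ref{aF} has this property. This ordering is not visible from the worst-case tail indices at a fixed radius.

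For the Danish fire insurance claims, \citet{BAE} use the largest $5\%$ of the observations and $s=1.5$, and they estimate the tail index as $2.03$. This power lies between half the estimated index and the index itself. That is the range in which Theorem~\ref{tValid} applies to a fixed sample fraction, provided that the radius is computed for the unconditional distribution as in Section~\ref{sW}. Our guarantees are asymptotic, and they do not give a coverage probability at a particular sample size.

\appendix

\section{Technical results for Theorem~\ref{tValid}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{lEdge}]
The assertion depends only on the distribution of each sample, so we may couple the samples. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process. Take as the $n$th sample the values $\inf\{x\ge0:H(x)\le\Gamma_i/\Gamma_{n+1}\}$, $i\le n$, in random order. Almost surely,
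\[
N(ta_n)\to\Pi(t):=\#\{i:\Gamma_i<t^{-\beta}\}
\]
for all but countably many $t>0$, and $\Pi(t)\sim t^{-\beta}$ as $t\downarrow0$. Since $k\to\infty$, it follows that $t_n:=u_n/a_n\to0$. Fix such an outcome.

Let $\Psi_n=\sup_{x\ge\varepsilon a_n}\Phi_n(x,H(x))$, and suppose that $\Psi_n>R_n/L$ along a subsequence. For every $T>0$,
\begin{equation}\label{eqFar}
\sup_{x\ge Ta_n}\Phi_n(x,H(x))\le\sup_{x\ge Ta_n}x^sH(x)\sim T^{s-\beta}r_n.
\end{equation}
Hence $R_n/r_n$ is bounded along the subsequence. By Helly's theorem we may assume that the nonincreasing functions $h_n(t)=g(ta_n)$ converge pointwise to some $h:(0,\infty)\to[0,\infty]$. With $\ell(a,\infty)=\infty$, Fatou's lemma gives
\begin{equation}\label{eqFatou}
\int_0^\infty\ell(\Pi,h)\,d\mu\le\liminf R_n/r_n<\infty.
\end{equation}
In particular, $h$ is finite. If $t^\beta h(t)$ had a limit in $[0,\infty]$ other than one as $t\downarrow0$, then $\ell(\Pi,h)$ would exceed a positive multiple of $t^{-\beta}$ near zero. This contradicts \eqref{eqFatou}, because $s<\beta$. Thus no such limit exists, and in particular $h$ is unbounded near zero.

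If $\hat\xi\le0$ infinitely often, then the corresponding $h_n$ are log-concave on $(t_n,\infty)$, and so $h$ is log-concave. A finite, positive, log-concave function on an interval $(0,t_0]$ is bounded, so this is impossible. We may therefore assume that $\hat\xi>0$ and that $(\hat\sigma/a_n,\hat\xi)\to(\sigma,\xi)\in[0,\infty]^2$. For $0<t<t'$,
\[
\log\frac{h_n(t)}{h_n(t')}=\int_t^{t'}\frac{dz}{\hat\sigma/a_n+\hat\xi(z-t_n)}\to\int_t^{t'}\frac{dz}{\sigma+\xi z}.
\]
Unboundedness of $h$ forces $\sigma=0$ and $\xi<\infty$. Since $h$ is finite and positive near zero, also $\xi>0$. Thus $h$ is a multiple of $t^{-1/\xi}$, and the previous paragraph shows that $h(t)=t^{-\beta}$.

The monotone functions $h_n(t)$ and $m(ta_n)$ now both converge to $t^{-\beta}$ uniformly on $[\varepsilon,T]$. Because $G_n$ is nonincreasing,
\[
\Phi_n(ta_n,H(ta_n))\le t^sr_n\,\big(m(ta_n)-h_n(t)\big)_+=o(r_n)
\]
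uniformly on that interval. Using \eqref{eqFar} and letting $T\to\infty$, we obtain $\Psi_n/r_n\to0$. On the other hand, the integral in \eqref{eqFatou} is strictly positive, because $\Pi$ takes integer values. This contradicts $\Psi_n>R_n/L$. Hence $\Psi_n\le R_n/L$ for all large $n$, almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lNoise}]
We use an independent second sample to remove the unknown bias. Let $\mathcal M$ be the set of functions on $[1,2]$ that are monotone on each interval of some partition into at most four intervals. Let $\rho(\varphi,\psi)=\int_1^2\min\{1,|\varphi-\psi|\}\,d\mu$, which is a translation-invariant pseudometric.

If $G$ and $G'$ are two functions in the definition of $D_n(y)$, then $t\mapsto G(yt)-G'(yt)$ belongs to $\mathcal M$. Indeed, on the interval where both are positive, the logarithm of the ratio of their densities has the derivative
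\[
\frac{1+\xi'}{\sigma'+\xi'(x-u')}-\frac{1+\xi}{\sigma+\xi(x-u)}.
\]
This expression vanishes identically or has at most one zero. The densities therefore cross at most twice, which gives at most three monotone pieces. Beyond that interval one of the functions vanishes, and the difference is monotone.

Suppose that the lemma fails for some $\eta$. Then there are sequences $n_j$ and $y_j\to\infty$ with $n_jH(y_j)\to\infty$ and $P(D_{n_j}(y_j)\le1/j)>\eta$. Let $N'$ and $D'_{n_j}$ be computed from an independent sample, and put $Z_j(t)=(N(y_jt)-N'(y_jt))/\sqrt{m(y_j)}$. By the triangle inequality,
\[
\rho(Z_j,\mathcal M)\le D_{n_j}(y_j)+D'_{n_j}(y_j),
\]
so $\rho(Z_j,\mathcal M)\le2/j$ with probability above $\eta^2$. By \eqref{eqTEP}, $Z_j$ converges weakly to $Z(t)=\sqrt2\,\mathbb B(t^{-\beta})$. The portmanteau theorem gives $\rho(Z,\mathcal M)=0$ with probability at least $\eta^2$.

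If $\rho(Z,\mathcal M)=0$, then $Z$ is an almost everywhere limit of functions in $\mathcal M$. Along a subsequence their partition points converge, and they are all monotone in the same direction on some fixed open interval. The continuous function $Z$ is then monotone on that interval. This has probability zero for Brownian motion, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{pSize}(b)}\label{appB}

By \eqref{eqDoob}, Lemma~\ref{lFit} and the identity $g=N$ on $[0,u_n]$, there are $V_n=O_P(1)$ such that, with probability tending to one,
\begin{equation}\label{eqV}
\max\big\{|N-m|,\,|g-m|,\,|nB_n-m|\big\}\le V_n\sqrt m\,\log(2m)\qquad\text{on }[b_n/4,a_n].
\end{equation}
This also shows that $m/(1+N)=O_P(1)$ uniformly on this interval. We may assume $u_n\ge b_n/2$.

We first bound $R_n$. On $[u_n,a_n]$ we have $\ell(N,g)\le(N-g)^2/(1+N)=O_P(1)\log^2(2m)$, and $\int_0^{a_n}\log^2(2nx^{-\beta})\,d\mu(x)=Ca_n^s$. On $(a_n,\infty)$ we use $\ell(N,g)\le N+g$. The integral of $N$ over this range has expectation $Ca_n^s$. The integral of $g$ is $O_P(a_n^s)$, by \eqref{eqFitErr} with $\zeta<\min\{\beta/2,\beta-s\}$. Hence $R_n=O_P(r_n)$.

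Next let $x\in[u_n,a_n]$ and $d=CV_n\log(2m(x))/\sqrt{m(x)}$, with $C$ sufficiently large. By \eqref{eqV},
\[
nB_n(x)-g(y)\le m(x)\big\{1+2d-(x/y)^\beta\big\},\qquad x/2\le y\le x.
\]
Since $g$ is nonincreasing, the left side is at most $2d\,m(x)$ for all $y\le x$. If $1+2d\le2^\beta$, it is positive only for $y>x(1+2d)^{-1/\beta}$, and these $y\le x$ form a set of $\mu$-measure at most $Cdx^s$. If $1+2d>2^\beta$, then the whole interval $[0,x]$ has $\mu$-measure at most $Cdx^s$. In both cases,
\begin{equation}\label{eqBand}
\Phi_n(x,B_n(x))\le Cd^2m(x)\,x^s/n\le CV_n^2\,r_n\,m(x)^{-s/\beta}\log^2(2m(x)).
\end{equation}
This is $O_P(r_n)$ uniformly in $x$, because $m(x)\ge1$. If $x>a_n$ and $N(x)\ge1$, then
\[
\Phi_n(x,B_n(x))\le(\max_iX_i)^sB_n(a_n)=O_P(r_n).
\]
Thus $\delta^\circ_{n,L}=O_P(r_n)$.

Finally, apply Chebyshev's inequality at the level where $m=L/2$. With probability at least $1-2/L$, every $x$ with $N(x)\ge L$ has $m(x)\ge L/2$. The last assertion now follows from \eqref{eqBand} and $R_n=O_P(r_n)$ by letting $L\to\infty$. \qed

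\section{Proof of Theorem~\ref{tF}(b)}\label{appC}

\textbf{Step 1: the test accepts exact Pareto tails.} Let $P\in\Pb$. By Lemma~\ref{lFit}, on the levels that appear in \eqref{eqTest} we have $g/m\to1$ and $|g-m|/\sqrt{\Lambda m}\to0$, uniformly in probability. It therefore suffices to show that, with probability tending to one,
\[
|N-m|\le(1+\varepsilon/2)\sqrt{2\Lambda m}\qquad\text{whenever }L\Lambda/2\le m\le2k.
\]
Cover this range by $O(\log k)$ intervals of the form $M\le m\le(1+\varepsilon/2)M$ with $M\ge L\Lambda/2$. A violation on one of them implies that $|N/m-1|$ exceeds $t=\{2(1+\varepsilon/2)\Lambda/M\}^{1/2}$ somewhere on it, and $t\le\sqrt{6/L}$. Apply Doob's inequality to exponentials of the martingale $N/m$, together with Bernstein's bound for the binomial moment generating function. The probability of a violation is then at most
\[
2\exp\Big\{-\frac{Mt^2}{2(1+t/3)}\Big\}\le2(\log k)^{-1-\varepsilon/4},
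\]
if $L$ is large in terms of $\varepsilon$. A union bound gives $P(T_n)\to1$.

\medskip
\noindent\textbf{Step 2: extrapolation from one level.} From now on, let $H\in\mathcal R_{-\beta}$ be arbitrary. Let $\Omega_n$ be the event on which
\begin{itemize}
\item $\hat\xi$ and $\hat\sigma/u_n$ are within $e_n$ of $1/\beta$, and $u_n/b_n$ and $N(u_n)/k$ are within $e_n$ of one;
\item $|N-m|\le\Lambda^{1/4}\sqrt m$ on $[b_n/2,\Lambda b_n]$.
\end{itemize}
If $e_n\to0$ slowly enough, then $P(\Omega_n)\to1$. For the second item this follows from \eqref{eqDoob}, because $m$ runs through $O(\log\Lambda)$ dyadic ranges on that interval. All error terms below are uniform over $\Omega_n$.

On $\Omega_n$, the local index $-xg'(x)/g(x)=x/(\hat\sigma+\hat\xi(x-u_n))$ equals $\beta+o(1)$ uniformly in $x\ge u_n$. Together with Potter's bounds, this gives for each $\zeta>0$ and large $n$
\[
g(zx)\le z^{-\beta/2}g(x),\qquad \frac{m(zx)}{g(zx)}\le(1+\zeta)z^\zeta\,\frac{m(x)}{g(x)},\qquad x\ge u_n,\ z\ge1.
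\]
The function $f$ is continuous and nondecreasing on $[1,\infty)$, and it grows at most polynomially. For each fixed $y\ge1$, we therefore have $\sup_{z\ge1}z^{-\beta/2}f((1+\zeta)z^\zeta y)\to f(y)$ as $\zeta\downarrow0$. The second term in \eqref{eqCostF} is $O((q-p)^2)$ as $q\to0$. Hence, for $x\ge u_n$,
\begin{equation}\label{eqProp}
m(x)\le y\,g(x)\quad\Longrightarrow\quad\sup_{x'\ge x}n\Phi_n(x',H(x'))\le g(x)\,(f(y)+o(1)).
\end{equation}
At $x=u_n$ this applies with every $y>1$, so $\delta_n^*=o(k/n)$ on $\Omega_n$. The radius $k/n$ used outside $T_n$ is thus sufficient for large $n$.

\medskip
\noindent\textbf{Step 3: an accepted fit is not much too low.} We claim that, apart from an event of vanishing probability, the following holds on $T_n\cap\Omega_n$:
\begin{equation}\label{eqClaim}
m(x)\le g(x)+(1+2\varepsilon)\sqrt{2\Lambda g(x)}\qquad\text{for all }x\ge u_n\text{ with }g(x)\ge L\Lambda.
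\end{equation}
A simultaneous bound on $N-m$ would double the constant. To avoid this, we show that all accepted fits nearly coincide, so that $N-m$ has to be controlled at one deterministic level only.

On $[u_n,\Lambda b_n]$, both $g$ and $m$ exceed $k\Lambda^{-2\beta}$ for large $n$. The definitions of $T_n$ and $\Omega_n$ then give
\begin{equation}\label{eqNear}
|m-g|\le(1+\varepsilon+o(1))\sqrt{2\Lambda g}\qquad\text{on }[u_n,\Lambda b_n],
\end{equation}
which proves \eqref{eqClaim} on that interval.

On $\Omega_n$ we can write $\log(g(b_nz)/k)=\vartheta_1-\vartheta_2\log(z+\vartheta_3)$ for $z\ge2$, where $\vartheta=(0,\beta,0)+o(1)$. Consider the map from $\vartheta$ to the values of this function at $z=2,3,4$. Its Jacobian at $(0,\beta,0)$ has the rows $(1,-\log z,-\beta/z)$. It is invertible, since by Rolle's theorem a nontrivial combination of $1$, $\log z$ and $1/z$ has at most two positive zeros. By \eqref{eqNear}, on $T_n\cap\Omega_n$ the three values are within $O(\sqrt{\Lambda/k})$ of deterministic numbers. By the inverse function theorem, the fits $g$ and $\tilde g$ of any two samples in $T_n\cap\Omega_n$ have parameters within $O(\sqrt{\Lambda/k})$ of each other. Hence
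\[
|\log g(b_nz)-\log\tilde g(b_nz)|\le C\sqrt{\Lambda/k}\,\log z,\qquad z\ge2.
\]
Let $x=b_nz$ with $z\ge\Lambda$ and $\tilde g(x)\ge L\Lambda$. Since $\tilde g(x)\le2kz^{-\beta/2}$, we have $\log z=O(\log k)$, so the right side of the last display tends to zero. It follows that
\begin{equation}\label{eqPin}
|g(x)-\tilde g(x)|\le C\sqrt{\Lambda\tilde g(x)}\;z^{-\beta/4}\log z=o\big(\sqrt{\Lambda\tilde g(x)}\big).
\end{equation}

If no sample in $T_n\cap\Omega_n$ violates \eqref{eqClaim}, there is nothing to prove for this $n$. Otherwise fix one such sample, with fit $\tilde g$, and a level $x_n>\Lambda b_n$ at which the violation occurs. The numbers $x_n$ and $\nu=\tilde g(x_n)\ge L\Lambda$ are now deterministic. Every sample in $T_n\cap\Omega_n$ satisfies
\[
N(x_n)\le\bar g+(1+\varepsilon)\sqrt{2\Lambda\bar g},\qquad \bar g=\max\{g(x_n),L\Lambda\}.
\]
This follows from \eqref{eqTest} at $x_n$ if $g(x_n)\ge L\Lambda$. Otherwise it follows from \eqref{eqTest} at the level where $g=L\Lambda$, because $N$ is nonincreasing. By \eqref{eqPin}, $\bar g\le\nu+o(\sqrt{\Lambda\nu})$, and so
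\[
N(x_n)\le\nu':=\nu+(1+3\varepsilon/2)\sqrt{2\Lambda\nu}\qquad\text{on }T_n\cap\Omega_n.
\]
The violation means that $d:=m(x_n)-\nu'>(\varepsilon/2)\sqrt{2\Lambda\nu}$. Since $\nu'=O(\nu)$, Chebyshev's inequality yields
\[
P(T_n\cap\Omega_n)\le\frac{m(x_n)}{d^2}=\frac1d+\frac{\nu'}{d^2}=O(1/\Lambda).
\]
In either case, the probability that $T_n\cap\Omega_n$ occurs and \eqref{eqClaim} fails tends to zero.

\medskip
\noindent\textbf{Step 4: validity.} Put $y_L=1+(1+2\varepsilon)\sqrt{2/L}$. Take $L$ so large that $f(y)\le(1+\varepsilon)f''(1)(y-1)^2/2$ on $[1,y_L]$. Suppose that $\Omega_n$ occurs and \eqref{eqClaim} holds. At the levels $x\ge u_n$ with $g(x)\ge L\Lambda$, formula \eqref{eqCostF} gives
\[
n\Phi_n(x,H(x))\le(1+\varepsilon)(1+2\varepsilon)^2f''(1)\Lambda+O(\Lambda k/n).
\]
For all higher levels, apply \eqref{eqProp} with $y=y_L$ at the level where $g=L\Lambda$. This bounds $n\Phi_n(x,H(x))$ by
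\[
L\Lambda\,(f(y_L)+o(1))\le(1+\varepsilon)(1+2\varepsilon)^2f''(1)\Lambda+o(\Lambda).
\]
By the choice of $\varepsilon$, we obtain $\delta_n^*\le(1+\eta)f''(1)\Lambda/n$ for large $n$. Together with Steps 2 and 3, this shows that $P(\delta_n\ge\delta_n^*)\to1$, and the rule is valid by Lemma~\ref{lCost}. \qed

\end{document}
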